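\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{SPADE: The Corruption--Rank--Time Tradeoff in\\ Robust PCA and Sparse Singular Value Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learning tasks require a low-rank matrix to be recovered after an adversary has overwritten some of its entries. For an $n\times n$ matrix of rank $r$, the standard guarantees for this task, known as robust principal component analysis (PCA), stop at a fraction $\alpha$ of order $1/r$ of corrupted entries per row and column. This paper studies how much computation it takes to go further when the singular subspaces are random. An algorithm termed \textbf{sp}read-constrained \textbf{a}lternating \textbf{de}composition (SPADE) is shown to recover the matrix in time $\poly(n)\exp(\tO(\alpha^2r^2/n))$ for all $\alpha\le c$ and $r\le cn$, whatever its singular values. At its core is a certificate, with the same running time, that a random $r$-dimensional subspace of $\R^n$ contains no vector that is close to being $\alpha n$-sparse. The certificate answers a question of Diakonikolas, Hopkins, Pensia, and Tiegel on the three-way tradeoff among dimension, distortion, and running time: time $n^{O(D)}$ suffices to certify distortion $O(1)+\tO(r^{1/2}/(nD)^{1/4})$. Already at $D=1$, this achieves in polynomial time what previously took quasipolynomial time. A corresponding sample--time tradeoff follows for robust covariance estimation. Finally, a lower bound against polynomial tests of degree $o(\alpha^2r^2/n)$ matches the exponent up to logarithmic factors.
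\end{abstract}

\section{Introduction}
Extracting a low-rank matrix from observed data is a basic step in machine learning. Ordinary principal component analysis (PCA) does this well under small noise, but one grossly wrong entry can ruin its output. \emph{Robust PCA} asks for the recovery of an $n\times n$ matrix of rank $r$ when a fraction $\alpha$ of the entries in each row and column has been replaced by arbitrary values~\cite{CSPW,CLMW}. Recovery requires that the low-rank matrix not itself look sparse. A natural way to express this is that its singular subspaces be \emph{spread}: no unit vector in them has much of its mass on $O(\alpha n)$ coordinates. Random subspaces are spread even when $\alpha$ and $r/n$ are small constants. Spreadness is a statement about exponentially many sets of coordinates, however, and it appears to be hard to verify or to exploit in much of this range~\cite{MW,CdO}.

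This paper is about the computational price of using spreadness. We ask how the running time has to grow with $\alpha$ and $r$, both for robust PCA and for the underlying task of certifying that a random subspace is spread. Our upper and lower bounds for both tasks are governed by the single quantity $\alpha^2r^2/n$.

\subsection{Relationship to prior works}
When the corrupted locations are random, convex programming tolerates a constant fraction of them~\cite{CLMW}. For adversarial locations, the best published guarantees we know of require $\alpha=O(1/(\mu r))$, where $\mu\ge1$ is the incoherence parameter. They are attained by convex programming~\cite{HKZ} and by alternating projections~\cite{NNSAJ}. Incoherence alone cannot give more, since a block-diagonal matrix with $r$ all-ones blocks is both incoherent and $(n/r)$-sparse in every row and column. We are not aware of a published tradeoff between $\alpha$ and running time for matrices with random singular subspaces.

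The certification problem has a longer history, which is summarized in Table~\ref{tab}. Suppose that sets of $\beta n$ coordinates are to be ruled out for a random subspace of dimension $r$. Up to logarithmic factors, fourth moments do this in polynomial time when $\beta r^2\le n$~\cite{BBHKSZ}, and pairwise inner products do it when $\beta^2r\le1$. The two works closest to ours improve on this in different directions. Guruswami, Hsieh, and Raghavendra~\cite{GHR} keep $\beta$ constant and obtain running time $\exp(\tO(r^2/n))$. Diakonikolas, Hopkins, Pensia, and Tiegel~\cite{DHPT} let $\beta$ vanish and succeed in time $n^{O(1/\epsilon)}$ when $\beta^2r^{2+\epsilon}\le n$, or in quasipolynomial time when $\beta^2r^2\le n$. They leave open the full three-way tradeoff among dimension, distortion (which is of order $\beta^{-1/2}$), and running time~\cite[Sec.~1.2.2]{DHPT}. A tradeoff of this kind is known for the restricted isometry property~\cite{DKWB}, and its exponent agrees with ours when $r$ is proportional to $n$. On the negative side, Mao and Wein~\cite{MW} show that low-degree polynomials cannot detect a planted sparse vector when $\beta^2r^2\gg n$; see also~\cite{CdO}.

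\begin{table}[t]
\centering
\begin{tabular}{|c c c|}
\hline
{\bf Certificate} & {\bf Condition} & {\bf Running time}\\
\hline\hline
Fourth moments~\cite{BBHKSZ} & $\beta r^2\le n$ & $\poly(n)$\\
Pairwise inner products (folklore) & $\beta^2r\le1$ & $\poly(n)$\\
Guruswami et al.~\cite{GHR} & $r^2\le nD$ (constant $\beta$) & $n^{O(D)}$\\
Diakonikolas et al.~\cite{DHPT} & $\beta^2r^{2+\epsilon}\le n$ & $n^{O(1/\epsilon)}$\\
Diakonikolas et al.~\cite{DHPT} & $\beta^2r^2\le n$ & $n^{O(\log n)}$\\
{\bf This paper} & $\beta^2r^2\le nD$ & $n^{O(D)}$\\
\hline
\end{tabular}
\caption{Certifying that a random $r$-dimensional subspace of $\R^n$ has no nearly $\beta n$-sparse vector. Logarithmic factors in the conditions are omitted.}
\label{tab}
\end{table}

Our proofs use several ideas from elsewhere. Lifting a polynomial to a large matrix indexed by subsets or by symmetric tensors, so as to trade time for accuracy, comes from work on refutation and tensor PCA~\cite{RRS,WAM,Hastings}. Treating a sum-of-squares value as a convex function of random data is an idea of~\cite{DHPTsub}. Decoupling followed by the noncommutative Khintchine inequality is a standard way to bound matrix chaoses~\cite{BLNvH}, and our self-bounding step is in the style of Rudelson~\cite{Rudelson}. Alternating between a sparse fit and a low-rank fit, with outliers screened by row and by column, follows~\cite{NNSAJ,YPCC}.

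\subsection{Our contributions}
Our first contribution is a certificate that runs in time $n^{O(D)}$ and succeeds whenever $D\ge C\beta^2r^2\log^3n/n$ (Theorem~\ref{thm:cert}). It covers every row of Table~\ref{tab} up to logarithmic factors, and it gives the three-way tradeoff asked for in~\cite{DHPT} (Corollary~\ref{cor:dist}). The new ingredient is a lift in which each operator \emph{adds} a coordinate to a candidate support while it \emph{removes} a copy of the candidate direction. The certificate also reduces the sample size needed for robust covariance estimation (Corollary~\ref{cor:cov}).

Our second contribution is SPADE, which turns the certificate into an algorithm for robust PCA. Its running time is $\poly(n)\exp(\tO(\alpha^2r^2/n))$ over the whole range $\alpha\le c$, $r\le cn$ (Theorem~\ref{thm:main}). For example, take $r=n^{3/4}$, where the incoherence-based guarantees allow $\alpha\approx n^{-3/4}$. SPADE handles $\alpha\approx n^{-1/4}$ in polynomial time, $\alpha=n^{-1/8}$ in time $\exp(\tO(n^{1/4}))$, and constant $\alpha$ in time $\exp(\tO(n^{1/2}))$.

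Our last contribution is evidence that the exponent is the right one (Theorems~\ref{thm:ld} and~\ref{thm:red}). This lower bound is unconditional only for low-degree polynomial tests. As in~\cite{DHPT,MW}, hardness for arbitrary algorithms remains a conjecture.

\subsection{Notation and organization}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $B$, $B^+$ is its pseudoinverse and $B_T$ is the submatrix formed by the rows in $T\subseteq[n]:=\{1,\dots,n\}$. The relation $a\lesssim a'$ hides an absolute constant, and $\tO(\cdot)$ hides powers of $\log n$. A \emph{random subspace} is uniformly distributed among the subspaces of its dimension, and all projectors are orthogonal. Running times omit factors polynomial in the bit length of the input and of the requested accuracy.

Section~\ref{sec:problem} states the two problems, and Section~\ref{sec:alg} describes SPADE. Section~\ref{sec:guar} gives the guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

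\section{Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
Fix an integer $2\le k\le n$ and put $\beta:=k/n$.

\begin{definition}[Sparse singular value]
For $B\in\R^{n\times n}$, let $s(B):=\max_{|T|=k}\|B_T\|$.
\end{definition}

If $P$ is the projector onto a subspace, then $s(P)$ is the largest norm that a unit vector of the subspace can place on $k$ coordinates. A related measure of spreadness does not refer to $k$.

\begin{definition}[Distortion and certification]
The distortion of a subspace of $\R^n$ is the maximum of $\sqrt n\|x\|/\|x\|_1$ over its nonzero vectors $x$. An algorithm \emph{certifies} distortion $\Delta$ in dimension $r$ if its output is an upper bound on the distortion of every input subspace, and is at most $\Delta$ with probability $1-o(1)$ for a random subspace of dimension $r$.
\end{definition}

\subsection{Robust PCA under adversarial corruption}
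We observe an $n\times n$ matrix
\begin{align}
M=L+S+Z,
\end{align}
where $L$ has rank $r$, $S$ contains the gross errors, and $Z$ is arbitrary dense noise. We call a matrix, or a set of positions, \emph{$b$-sparse} if it occupies at most $b$ positions in every row and every column.

\begin{assumption}[Locally bounded corruption]\label{as:sparse}
The matrix $S$ is $b$-sparse for a known integer $b\ge1$. We write $\alpha:=b/n$.
\end{assumption}

\begin{assumption}[Random singular subspaces]\label{as:random}
The column space of $L$ and the row space of $L$ are each a random subspace of dimension $r$.
\end{assumption}

The two subspaces need not be independent, and the singular values of $L$ are unrestricted. The matrices $S$ and $Z$ may be chosen with full knowledge of $L$. Assumption~\ref{as:random} holds, for instance, when $L=G_1G_2^\top$ for independent standard Gaussian matrices $G_1,G_2\in\R^{n\times r}$. Our goal is to estimate $L$ with error $O(\|Z\|_F)$, and therefore to any desired accuracy when $Z=0$.

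\section{Spread-constrained Alternating Decomposition}\label{sec:alg}
SPADE replaces the rank constraint of PCA by a spreadness constraint. The function $s(\cdot)$ is convex, but evaluating it directly means examining $\binom nk$ sets. We therefore use a sum-of-squares relaxation. Let
\begin{align*}
\cV:=\Big\{(w,v)\in\{0,1\}^n\times\R^n:\ \textstyle\sum_iw_i=k,\ \|v\|=1\Big\},
\end{align*}
so that $s(B)^2$ is the maximum of $\sum_iw_i(Bv)_i^2$ over $\cV$. Polynomials in $(w,v)$ are always regarded as functions on $\cV$; two polynomials that agree on $\cV$ are identified.

\begin{definition}[Level-$D$ relaxation]
Let $D\ge1$ be an integer. A \emph{level-$D$ pseudo-expectation} is a linear functional $\pE$ on the polynomials of degree at most $6D$ such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le3D$. Maximizing over these functionals, we set
\begin{align}\label{eq:sD}
s_D(B)^2:=\max_{\pE}\ \pE\sum_{i=1}^nw_i(Bv)_i^2 .
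\end{align}
\end{definition}

The algorithm takes $k=2b$ and works with the convex set of symmetric matrices
\begin{align*}
\cC_D:=\{\Pi:\ 0\preceq\Pi\preceq I,\ s_D(\Pi)\le1/12\}.
\end{align*}
It is listed in Algorithm~\ref{alg}. Each iteration first screens out the heaviest $b$-sparse set of residuals, which is a maximum-weight bipartite $b$-matching problem and is solvable in polynomial time. It then selects the member of $\cC_D$ that captures the most energy of the screened data. The rank of $L$ enters only through the choice of $D$.

\begin{algorithm}[t]
\caption{SPADE}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Matrix $M$, corruption bound $b$, level $D$, tolerance $\tau>0$, number of iterations $t_{\max}$
\STATE \textbf{Initialize:} $L_0\leftarrow0$
\FOR{$t=0,1,\dots,t_{\max}-1$}
\STATE $S_t\leftarrow$ a $b$-sparse matrix that minimizes $\|M-L_t-S_t\|_F$
\STATE $Y_t\leftarrow M-S_t$
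\STATE $\Pi_t\leftarrow$ a matrix in $\cC_D$ that minimizes $\tr\big(Y_t^\top(I-\Pi)Y_t\big)$ up to additive error $\tau^2$\label{step:sdp}
\STATE $L_{t+1}\leftarrow\Pi_tY_t$
\ENDFOR
\ENSURE $L_{t_{\max}}$
\end{algorithmic}
\end{algorithm}

The following properties of the relaxation are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $B,R\in\R^{n\times n}$.
\begin{enumerate}
\item[(i)] $s_D$ is a seminorm, it is nonincreasing in $D$, and $s(B)\le s_D(B)\le\|B\|$.
\item[(ii)] $s_D(BR)\le\|R\|\,s_D(B)$.
\item[(iii)] $s_D=s$ if $D\ge k$.
\item[(iv)] A pseudo-expectation that attains \eqref{eq:sD} up to any prescribed accuracy can be computed in time $n^{O(D)}$. So can the matrix $\Pi_t$ in Step~\ref{step:sdp}.
\end{enumerate}
\end{lemma}

\section{SPADE: Certification and Convergence Guarantees}\label{sec:guar}
The analysis has two parts. Section~\ref{ssec:cert} shows that $s_D$ is small on the projector onto a random subspace once $D$ is about $\beta^2r^2/n$. Section~\ref{ssec:conv} shows, by a deterministic argument, that this makes the error bound of SPADE halve in every iteration.

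\subsection{Certification guarantees}\label{ssec:cert}
Let $G\in\R^{n\times n}$ have independent standard Gaussian entries in its first $r$ columns and zeros elsewhere. Let $H$ be an independent copy of $G$, and denote the rows of the two matrices by $g_i$ and $h_i$. We begin by decoupling. For each $v$ we have $\E\ip{h_i}{v}^2=\sum_{a\le r}v_a^2$, and $\pE\sum_iw_i\sum_{a\le r}v_a^2\le k$. The set of pseudo-expectations does not depend on $G$ or $H$, so Jensen's inequality gives
\begin{align*}
\E\,s_D(G)^2\le k+\E\max_{\pE}\pE\sum_iw_i\big(\ip{g_i}{v}^2-\ip{h_i}{v}^2\big).
\end{align*}
The pair $\big((G+H)/\sqrt2,(G-H)/\sqrt2\big)$ has the same law as $(G,H)$. Hence
\begin{align}\label{eq:decouple}
\E\,s_D(G)^2\le k+2\,\E\Gamma,\qquad\text{where }\Gamma:=\max_{\pE}\pE\sum_iw_i\ip{g_i}{v}\ip{h_i}{v}.
\end{align}

We bound $\Gamma$ by the norms of random matrices of dimension $n^{O(D)}$ that are quadratic in Gaussian variables. The logarithm of this dimension is of order $D\log n$, so a superfluous power of it would cancel what is gained by increasing $D$. The next lemma, proved in Appendix~\ref{app:chaos}, pays only its square root in the leading term.

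\begin{lemma}\label{lem:chaos}
Let $F_a$ be finitely many matrices of a common size with $\|\sum_aF_a^\top F_a\|\le p$ and $\|\sum_aF_aF_a^\top\|\le q$. Let $Q_j$ be finitely many projectors with $\|\sum_jQ_j\|\le\nu$. Put $X_j:=\sum_a\xi_{ja}F_a\otimes Q_j$ with independent standard Gaussians $\xi_{ja}$, and let $(X_j')$ be an independent copy of $(X_j)$. If $X_j$ has at most $N$ rows and at most $N$ columns and $\lambda:=\log(2N)$, then
\begin{align}
\E\Big\|\sum_jX_j^\top X_j'\Big\|&\le2\sqrt{\lambda\nu pq}+4\lambda(p+q),\label{eq:chaos1}\\
\E\Big\|\sum_jX_j^\top X_j\Big\|&\lesssim\nu p+\lambda(p+q).\label{eq:chaos2}
\end{align}
\end{lemma}

Our main estimate applies \eqref{eq:chaos1} to operators $F_i$ that insert $i$ into a $D$-element subset of $[n]$ and contract a symmetric $D$-tensor with $g_i$. Almost any index can be inserted into a given subset, but only $D+1$ indices can be deleted from the result. The two variance parameters are therefore unbalanced, $p\approx Dn$ and $q\approx Dr$, and their geometric mean produces the exponent we want.

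\begin{lemma}\label{lem:small}
If $1\le D\le k/2$, then
\begin{align*}
\E\,s_D(G)^2\lesssim n\bigg(\frac rn+\beta\log n+\beta r\sqrt{\frac{\log n}{nD}}\bigg)^{1/2}.
\end{align*}
\end{lemma}

Lemma~\ref{lem:small} is proved in Appendix~\ref{app:small}. It gives no information when $\beta\ge1/\log n$. In that range we can afford to lose a factor of $\beta$, and we use the following bound, proved in Appendix~\ref{app:large}.

\begin{lemma}\label{lem:large}
If $r\ge\log n$ and $1\le D\le r$, then
\begin{align*}
\E\,s_D(G)^2\lesssim n\bigg(\beta+\frac Dr+\frac{r\log n}{n}+\frac{\beta r^2\log n}{nD}\bigg)^{1/2}.
\end{align*}
\end{lemma}

The two bounds are combined in Appendix~\ref{app:cert} to give our main result on certification.

\begin{theorem}\label{thm:cert}
For every $\eta\in(0,1)$ there are constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $2\le k\le cn$, and $1\le r\le cn$, and let $D$ be an integer with
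\begin{align}\label{eq:level}
D\ge C\,\frac{\beta^2r^2\log^3n}{n}.
\end{align}
Then the projector $P$ onto a random $r$-dimensional subspace of $\R^n$ satisfies $s_D(P)\le\eta$ with probability at least $1-2\exp(-\eta^2n/32)$. If $\beta\le c/\log n$, the factor $\log^3n$ in \eqref{eq:level} can be replaced by $\log n$.
\end{theorem}

We record two consequences, both proved in Appendix~\ref{app:cor}. The first is the three-way tradeoff.

\begin{corollary}\label{cor:dist}
There is an absolute constant $c>0$ such that, for all $r\le cn$ and $D\ge1$, an algorithm running in time $n^{O(D)}$ certifies distortion
\begin{align*}
O\bigg(1+\frac{r^{1/2}\log^{3/4}n}{(nD)^{1/4}}\bigg)
\end{align*}
in dimension $r$.
\end{corollary}

\begin{corollary}\label{cor:cov}
For every $\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Draw $n$ samples from $\mathcal N(0,\Sigma)$ on $\R^d$, where $\Sigma\succ0$. An adversary inspects them and replaces at most $\varepsilon n$ of them, where $\varepsilon\le c$ is known and $\varepsilon n$ is a positive integer. If $n\ge C(d+\varepsilon^2d^2\log^3n/D)$, then an algorithm running in time $n^{O(D)}$ returns $\widehat\Sigma$ such that $(1-\delta)\Sigma\preceq\widehat\Sigma\preceq(1+\delta)\Sigma$ with probability at least $0.9$.
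\end{corollary}

For comparison, the polynomial-time results in~\cite[Theorems 1.13 and 1.7]{DHPT} give distortion $\tO(r^{1/2+\epsilon}/n^{1/4})$ and sample size $\tO(\varepsilon^2d^{2+2\epsilon}+d^{1+\epsilon})$, with an exponent in the running time that grows as $\epsilon\to0$. The case $D=1$ of the two corollaries removes $\epsilon$ from both.

\subsection{Convergence guarantees}\label{ssec:conv}
We return to robust PCA and take $k=2b$. Let $P$ and $Q$ be the projectors onto the column space and the row space of $L$. The error after an update splits as
\begin{align}\label{eq:split}
L-L_{t+1}=(I-\Pi_t)L-\Pi_t(Y_t-L).
\end{align}
The rows of the first term lie in the row space of $L$, and the columns of the second term are images under $\Pi_t$. Neither term can therefore put much mass on a $k$-sparse set of positions. This is the only part of the error that affects the next screening step, and it leads to the following lemma.

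\begin{lemma}\label{lem:conv}
Suppose that Assumption~\ref{as:sparse} holds, $s_D(P)\le1/12$, and $s(Q)\le1/12$. Then, for all $t\ge0$,
\begin{align}\label{eq:conv}
\|L_t-L\|_F\le2^{-t}\|L\|_F+12\|Z\|_F+2\tau .
\end{align}
\end{lemma}

Lemma~\ref{lem:conv} is proved in Appendix~\ref{app:conv}. Its hypotheses are supplied by Theorem~\ref{thm:cert}, applied with $\eta=1/12$ and $\beta=2\alpha$ to both $P$ and $Q$. Together with Lemma~\ref{lem:basic}, this proves our main result on robust PCA.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $r\le cn$, and $\alpha\le c$, and run SPADE with $D=\lceil C\alpha^2r^2\log^3n/n\rceil$. Under Assumption~\ref{as:random}, with probability at least $1-4e^{-cn}$, the bound \eqref{eq:conv} holds simultaneously for all $S$ satisfying Assumption~\ref{as:sparse}, all $Z$, and all $t$. Each iteration takes time
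\begin{align*}
n^{O(D)}=\poly(n)\exp\big(O(\alpha^2r^2\log^4n/n)\big).
\end{align*}
\end{theorem}

\begin{remark}
Only the column space needs a certificate. The row space can be any deterministic subspace with $s(Q)\le1/12$. We have not tried to optimize the constants or the logarithmic factors.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now relate both problems to the detection of a planted sparse vector~\cite{MW}. Fix integers $d\le N$, a sparsity level $\rho\in(0,1]$, and a noise level $\sigma\in[0,1]$. Under the null law $\mathbb Q$, the matrix $Y\in\R^{N\times d}$ has independent standard Gaussian entries. Under the planted law $\mathbb P$,
\begin{align*}
Y=xu^\top+W(I-uu^\top),\qquad x=\sqrt{1-\sigma^2}\,x^0+\sigma x^1 .
\end{align*}
Here $u$ is uniform on the unit sphere of $\R^d$, and $W$ and $x^1$ are standard Gaussian. Each entry of $x^0$ is $\mathcal N(0,1/\rho)$ with probability $\rho$ and zero otherwise. All of these are independent. The next theorem follows the calculation in~\cite{MW} while keeping track of the dependence on the degree; see Appendix~\ref{app:ld}.

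\begin{theorem}\label{thm:ld}
Let $\gamma:=\ell N/(\rho^2d^2)\le1/44$. Every polynomial $f(Y)$ of degree at most $\ell$ satisfies
\begin{align*}
(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le22\gamma\operatorname{Var}_{\mathbb Q}f .
\end{align*}
\end{theorem}

Under $\mathbb P$, the column space of $Y$ contains $x=Yu$. If $\rho N\to\infty$ and $\sigma\le\sqrt\rho$, then $\|x\|^2=(1+o(1))N$ and $\|x\|_1\le(2+o(1))N\sqrt\rho$ with high probability. An algorithm that certifies distortion $\Delta=1/(3\sqrt\rho)$ thus distinguishes $\mathbb P$ from $\mathbb Q$. By Theorem~\ref{thm:ld}, polynomial tests need degree $\Omega(d^2/(N\Delta^4))$ for this task, which matches Corollary~\ref{cor:dist} up to logarithmic factors. Robust PCA is subject to the same barrier, as shown in Appendix~\ref{app:red}.

\begin{theorem}\label{thm:red}
Let $b\to\infty$ with $b,r\le cn$ for a small absolute constant $c$, and let $\sigma\le10^{-3}$. Consider instances with $L=G_1G_2^\top$ for independent standard Gaussian $G_1,G_2\in\R^{n\times r}$, with $S$ $b$-sparse, and with $\|Z\|_F\le3\sigma n$. Suppose an algorithm running in time $T$ returns $\widehat L$ with $\|\widehat L-L\|\le n/10$ with probability $1-o(1)$ on such instances. Then, for $N=2n$, $d=r+1$, and $\rho=\alpha/2$, the laws $\mathbb P$ and $\mathbb Q$ can be distinguished with error probability $o(1)$ in time $T+\poly(n)$.
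\end{theorem}

SPADE attains this accuracy at level $D=1+\tO(\alpha^2r^2/n)$, whereas polynomial tests of degree $o(\alpha^2r^2/n)$ have vanishing advantage.

\begin{remark}
Failure of degree-$\ell$ tests is commonly taken as evidence against algorithms running in time $\exp(\ell/\operatorname{polylog}n)$~\cite{KWB}. This is a heuristic, and it has exceptions~\cite{ZSWB,JV}. We allow $\sigma>0$ so that the evidence does not rest on exact algebraic structure, which lattice methods can sometimes exploit.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that time $\poly(n)\exp(\tO(\alpha^2r^2/n))$ suffices to certify that a random $r$-dimensional subspace is spread at sparsity $\alpha n$. The same time suffices to recover a rank-$r$ matrix with random singular subspaces from an adversarial fraction $\alpha$ of errors. Low-degree lower bounds match the exponent up to logarithmic factors. It remains open to remove these factors and to base the lower bounds on a standard complexity assumption.

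\appendix

We use three standard facts.
\begin{itemize}
\item[(F1)] \cite[Theorem 4.1.1]{Tropp} For fixed $N_1\times N_2$ matrices $B_a$ and independent standard Gaussians $\xi_a$,
\begin{align*}
\E\Big\|\sum_a\xi_aB_a\Big\|\le\Big(2\log(N_1+N_2)\max\Big\{\Big\|\sum_aB_aB_a^\top\Big\|,\Big\|\sum_aB_a^\top B_a\Big\|\Big\}\Big)^{1/2}.
\end{align*}
\item[(F2)] \cite{DS} A standard Gaussian $j\times r$ matrix has expected norm at most $\sqrt j+\sqrt r$. If $j\ge r$, its least singular value has expectation at least $\sqrt j-\sqrt r$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Consequently
\begin{align*}
\E\max_{|T|=j}\|G_T\|\lesssim\sqrt r+\sqrt{j\log(en/j)},
\end{align*}
and the same bound holds for the $L^8$ norm of this maximum.
\item[(F3)] \cite[Theorems 3.4.6 and 4.6.1]{Vershynin} If $u_1,\dots,u_n$ are independent and uniform on the unit sphere of $\R^r$ and $r\le n$, then the $L^4$ norm of $\|\sum_iu_iu_i^\top\|$ is $O(n/r)$.
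\end{itemize}
For $T\subseteq[n]$ we write $w_T:=\prod_{i\in T}w_i$. If $K$ is a symmetric matrix and $\psi$ is a vector of polynomials of degree at most $3D$, then $\psi^\top(\|K\|I-K)\psi$ is a sum of squares. Therefore
\begin{align}\label{eq:spectral}
\pE\,\psi^\top K\psi\le\|K\|\,\pE\|\psi\|^2 .
\end{align}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
We first note that pseudo-expectations are bounded. On $\cV$ we have $1-w_i^2=(1-w_i)^2$ and $1-v_a^2=\sum_{a'\ne a}v_{a'}^2$. By induction on the degree, $1-m^2$ is a sum of squares of polynomials of degree at most $\deg m$ for every monomial $m$. The Cauchy--Schwarz inequality for $\pE$ then gives $|\pE m|\le1$ whenever $\deg m\le6D$. In particular, the maximum in \eqref{eq:sD} is attained.

(i) For each $\pE$, the map $B\mapsto\pE\sum_i(w_i(Bv)_i)^2$ is a positive semidefinite quadratic form. Thus $s_D$ is a maximum of seminorms. Restricting a pseudo-expectation lowers its level, which gives monotonicity. Evaluation at a point of $\cV$ is a pseudo-expectation, so $s\le s_D$. The upper bound follows from the identity
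\begin{align*}
\|B\|^2-\sum_iw_i(Bv)_i^2=v^\top(\|B\|^2I-B^\top B)v+\sum_i(1-w_i)^2(Bv)_i^2 .
\end{align*}

(ii) For orthogonal $R$, the substitution $v\mapsto Rv$ permutes the pseudo-expectations, so $s_D(BR)=s_D(B)$. Every matrix of norm at most $1$ is a convex combination of orthogonal matrices, and the claim follows from (i).

(iii) The monomials $w_T$ with $|T|=k$ are the indicator functions of the possible values of $w$. Hence
\begin{align*}
s(B)^2-\sum_iw_i(Bv)_i^2=\sum_{|T|=k}w_T^2\;v^\top\big(s(B)^2I-B_T^\top B_T\big)v ,
\end{align*}
which is a sum of squares of polynomials of degree $k+1\le3D$.

(iv) By (iii) we may take $D\le k$. The treatment of precision is as in~\cite{RW}. Let $\E_0$ denote expectation under the uniform measure on $\cV$, whose moments are explicit rational numbers. A polynomial $f$ vanishes on $\cV$ if and only if $\E_0f^2=0$. Linear algebra therefore yields, in time $n^{O(D)}$, monomial bases for the polynomial functions of degree at most $3D$ and $6D$. In these coordinates, and after fixing $\pE1=1$, the pseudo-expectations are the solutions of one linear matrix inequality, which $\E_0$ satisfies strictly. A positive definite rational matrix of encoding length $n^{O(D)}$ has least eigenvalue at least $2^{-n^{O(D)}}$. The feasible set thus contains a ball of such a radius around $\E_0$, and it lies in the cube with coordinates in $[-1,1]$.

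Linear functions can be optimized over a convex body with known inner and outer balls and a weak membership oracle, in time polynomial in the dimension, the encoding lengths, and the logarithm of the inverse accuracy~\cite[Sec.~4.3]{GLS}. Moving the output slightly toward the center of the inner ball makes it exactly feasible. This proves the first claim, which in turn provides a weak membership oracle for $\cC_D$. By (i), $\cC_D$ contains all $\Pi$ with $0\preceq\Pi\preceq I/12$, so the same result applies to Step~\ref{step:sdp}. The entries of $\Pi_t$ can be rounded to $O(\log(n+\|Y_t\|_F/\tau))$ binary digits, so bit lengths grow only additively over the iterations.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:chaos}}\label{app:chaos}
Put $\Phi:=\|\sum_jX_j^\top X_j\|$, $\Psi:=\|\sum_jX_jX_j^\top\|$, and
\begin{align*}
\theta:=\max\Big\{\E\Big\|\sum_jX_j^\top X_j'\Big\|,\ \E\Big\|\sum_jX_j(X_j')^\top\Big\|\Big\}.
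\end{align*}
The families $Y_j:=(X_j+X_j')/\sqrt2$ and $Y_j':=(X_j-X_j')/\sqrt2$ are independent copies of $(X_j)$, and
\begin{align*}
X_j^\top X_j-(X_j')^\top X_j'=Y_j^\top Y_j'+(Y_j')^\top Y_j .
\end{align*}
Moreover, $\E\sum_jX_j^\top X_j=(\sum_aF_a^\top F_a)\otimes\sum_jQ_j$. Jensen's inequality, and the same argument for the transposes, give
\begin{align}\label{eq:PhiPsi}
\E\Phi\le\nu p+2\theta,\qquad\E\Psi\le\nu q+2\theta .
\end{align}

Now condition on $(X_j)$. The sum $\sum_jX_j^\top X_j'$ is a Gaussian series with coefficients $B_{ja}=X_j^\top(F_a\otimes Q_j)=X_j^\top(F_a\otimes I)$, where we used $Q_j^2=Q_j$. They satisfy
\begin{align*}
\sum_{j,a}B_{ja}B_{ja}^\top&=\sum_jX_j^\top\Big(\sum_aF_aF_a^\top\otimes I\Big)X_j\preceq q\Phi I,\\
\sum_{j,a}B_{ja}^\top B_{ja}&=\sum_a(F_a\otimes I)^\top\Big(\sum_jX_jX_j^\top\Big)(F_a\otimes I)\preceq p\Psi I .
\end{align*}
Transposing every $F_a$ exchanges $(p,\Phi)$ with $(q,\Psi)$, so the same two bounds apply to $\sum_jX_j(X_j')^\top$. By (F1), Jensen's inequality, and \eqref{eq:PhiPsi},
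\begin{align*}
\theta^2\le2\lambda\,\E(q\Phi+p\Psi)\le4\lambda\nu pq+4\lambda(p+q)\theta .
\end{align*}
Solving this inequality gives $\theta\le2\sqrt{\lambda\nu pq}+4\lambda(p+q)$, which proves \eqref{eq:chaos1}. Then \eqref{eq:chaos2} follows from \eqref{eq:PhiPsi} and $2\sqrt{\lambda\nu pq}\le\nu p+\lambda q$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}
Write $y_i:=\ip{g_i}{v}$. The Cauchy--Schwarz inequality for $\pE$ and Lemma~\ref{lem:basic}(i) give
\begin{align}\label{eq:cs}
\Big(\pE\sum_iw_iy_i\ip{h_i}{v}\Big)^2\le\pE\Big\|\sum_iw_iy_ih_i\Big\|^2\le\|G\|^2\max_i\|h_i\|^2+\pE f,
\end{align}
where $f:=\sum_{i\ne j}\ip{h_i}{h_j}w_iw_jy_iy_j$. We now lift $f$ to a quadratic form.

Let $\mathcal S_D\subseteq(\R^n)^{\otimes D}$ be the space of symmetric tensors, with $\mathcal S_0=\R$. For $g\in\R^n$, define $A(g):\mathcal S_D\to\mathcal S_{D-1}$ by $A(g):=\sqrt D\,(g^\top\otimes I)$. Its adjoint maps $\phi$ to $\sqrt D$ times the symmetrization of $g\otimes\phi$. Write $B^{(l)}$ for a matrix $B$ acting on the $l$-th tensor factor. Then
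\begin{align}
A(g)v^{\otimes D}&=\sqrt D\,\ip gv\,v^{\otimes(D-1)},\label{eq:A1}\\
A(g)^\top A(g)&=\sum_{l=1}^D(gg^\top)^{(l)}\quad\text{on }\mathcal S_D,\label{eq:A2}\\
A(g)A(g)^\top&=\|g\|^2I+\sum_{l=1}^{D-1}(gg^\top)^{(l)}\quad\text{on }\mathcal S_{D-1}.\label{eq:A3}
\end{align}
Next, let $J_i$ be the matrix with rows indexed by the $(D+1)$-subsets of $[n]$ and columns indexed by the $D$-subsets, which maps the basis vector $e_R$ to $e_{R\cup\{i\}}$ if $i\notin R$ and to $0$ otherwise. Define
\begin{align*}
F_i:=J_i\otimes A(g_i),\qquad K:=\sum_{i\ne j}\ip{h_i}{h_j}F_i^\top F_j,\qquad\psi:=\omega\otimes v^{\otimes D},
\end{align*}
where $\omega:=(w_R)_{|R|=D}$. The entries of $\psi$ have degree $2D$. On $\cV$ we have $\|\psi\|^2=\binom kD$ and, for $i\ne j$,
\begin{align*}
\ip{J_i\omega}{J_j\omega}=\sum_{\substack{|T|=D+1\\ i,j\in T}}w_{T\setminus\{i\}}w_{T\setminus\{j\}}=\sum_{\substack{|T|=D+1\\ i,j\in T}}w_T=\binom{k-2}{D-1}w_iw_j .
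\end{align*}
Together with \eqref{eq:A1}, this shows that $\psi^\top K\psi=D\binom{k-2}{D-1}f$. Since $D\le k/2$,
\begin{align*}
\binom{k-2}{D-1}\Big/\binom kD=\frac{D(k-D)}{k(k-1)}\ge\frac{D}{2k}.
\end{align*}
It follows from \eqref{eq:spectral} that every pseudo-expectation satisfies
\begin{align}\label{eq:lift}
\pE f\le\frac{2k}{D^2}\|K\| .
\end{align}

It remains to bound $\E\|K\|$. Condition on $G$, and let $H'$ be an independent copy of $H$. If $U\subseteq[n]$ is a uniformly random subset, then $K=4\,\E_U\sum_{i\in U,j\notin U}\ip{h_i}{h_j}F_i^\top F_j$. For fixed $U$, replacing $h_j$ by $h_j'$ does not change the law of this sum. After the replacement, the sum is the conditional expectation of $\sum_{i,j}\ip{h_i}{h_j'}F_i^\top F_j$ given $(h_i)_{i\in U}$ and $(h_j')_{j\notin U}$. By Jensen's inequality,
\begin{align*}
\E_H\|K\|\le4\,\E\Big\|\sum_{i,j}\ip{h_i}{h_j'}F_i^\top F_j\Big\|=4\,\E\Big\|\sum_{l=1}^rX_l^\top X_l'\Big\|,\qquad X_l:=\sum_iH_{il}F_i .
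\end{align*}
This is the setting of Lemma~\ref{lem:chaos}, with scalar projectors $Q_l=1$, $\nu=r$, and $N=n^{2D}$. Thus $\lambda\lesssim D\log n$. Since $J_i^\top J_i\preceq I$, \eqref{eq:A2} gives
\begin{align*}
\Big\|\sum_iF_i^\top F_i\Big\|\le\Big\|\sum_{l=1}^D(G^\top G)^{(l)}\Big\|\le D\|G\|^2=:p .
\end{align*}
The matrix $J_iJ_i^\top$ is the diagonal projector onto the sets that contain $i$. Hence $\sum_iF_iF_i^\top$ is block diagonal, with one block $\sum_{i\in T}A(g_i)A(g_i)^\top$ for each $T$ of size $D+1$. By \eqref{eq:A3}, this block has norm at most $\|G_T\|_F^2+(D-1)\|G_T\|^2\le2D\|G_T\|^2$. We may therefore take
\begin{align*}
q:=2D\max_{|T|=D+1}\|G_T\|^2\le2p .
\end{align*}
By (F2), $\E p\lesssim Dn$ and $\E q\lesssim D(r+D\log n)$. Applying \eqref{eq:chaos1} and averaging over $G$, we obtain
\begin{align*}
\E\|K\|&\lesssim\sqrt{D^3rn(r+D\log n)\log n}+D^2n\log n\\
&\lesssim D^{3/2}r\sqrt{n\log n}+D^2n\log n,
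\end{align*}
where the last step uses $r\le n$. Combining this with \eqref{eq:cs}, \eqref{eq:lift}, and (F2) yields
\begin{align*}
\E\Gamma^2\lesssim n(r+\log n)+kr\sqrt{\frac{n\log n}{D}}+kn\log n .
\end{align*}
The lemma follows from \eqref{eq:decouple}, because $k\le n\sqrt\beta$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:large}}\label{app:large}
Let $u_i:=h_i/\|h_i\|$, $\chi:=\|\sum_iu_iu_i^\top\|$, $y_i:=\ip{g_i}{v}$, and $z_i:=\ip{u_i}{v}^2$. On $(\R^n)^{\otimes D}$, define the projectors
\begin{align*}
Q_i:=I-(I-u_iu_i^\top)^{\otimes D}.
\end{align*}
The projectors $(u_iu_i^\top)^{(l)}$ commute for fixed $i$, so $Q_i\preceq\sum_l(u_iu_i^\top)^{(l)}$ and $\|\sum_iQ_i\|\le D\chi$. Condition on $H$ and apply Lemma~\ref{lem:chaos} to
\begin{align*}
X_i:=A(g_i)\otimes Q_i=\sum_{a\le r}G_{ia}\,A(e_a)\otimes Q_i .
\end{align*}
By \eqref{eq:A2} and \eqref{eq:A3}, we may take $p=D$, $q=r+D\le2r$, $\nu=D\chi$, and $N=n^{2D}$. Thus $\Phi:=\|\sum_iX_i^\top X_i\|$ satisfies
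\begin{align}\label{eq:Phi}
\E_G\Phi\lesssim D^2\chi+Dr\log n .
\end{align}
Using \eqref{eq:spectral} with $\psi=v^{\otimes D}\otimes v^{\otimes D}$, we get
\begin{align}\label{eq:trunc}
\pE\sum_iy_i^2\big(1-(1-z_i)^D\big)\le\Phi/D .
\end{align}

We next compare the objective defining $\Gamma$ with the left side of \eqref{eq:trunc}. Fix $i$, drop it from the notation, and put $\zeta:=y\ip uv$. Define
\begin{align*}
\pi_1:=\sum_{l=0}^{D-1}(1-z)^l,\qquad\pi_2:=\sum_{l=0}^{D-1}\frac{D-1-l}{D}(1-z)^l .
\end{align*}
Summing geometric series gives $z\pi_1=1-(1-z)^D$ and $\pi_1/D+z\pi_2=1$. On $\cV$ we have $1-z=\|(I-uu^\top)v\|^2$. Hence $\pi_1$, $\pi_2$, and $\pi_1-\pi_2$ are sums of squares, and so are $D-\pi_1=Dz\pi_2$ and $z-z^2\pi_1=z(1-z)^D$. For $\epsilon>0$, expanding $\pi_1(\epsilon\zeta-w/D)^2$ and $\pi_2(\epsilon\zeta-zw)^2$ gives
\begin{align*}
\frac{\pi_1}{D}w\zeta&\le\frac\epsilon2\pi_1\zeta^2+\frac{\pi_1w}{2\epsilon D^2}\le\frac\epsilon2\pi_1\zeta^2+\frac{w}{2\epsilon D},\\
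z\pi_2w\zeta&\le\frac\epsilon2\pi_2\zeta^2+\frac{\pi_2z^2w}{2\epsilon}\le\frac\epsilon2\pi_1\zeta^2+\frac{z}{2\epsilon}.
\end{align*}
In each inequality, the difference of the two sides is a sum of squares of polynomials of degree at most $D+2\le3D$. We add the two lines and use $\pi_1\zeta^2=y^2(1-(1-z)^D)$ to obtain
\begin{align*}
\pE\,w_iy_i\ip{u_i}{v}\le\epsilon\,\pE\,y_i^2\big(1-(1-z_i)^D\big)+\frac1{2\epsilon}\pE\Big(\frac{w_i}{D}+z_i\Big).
\end{align*}
The right side is nonnegative. Multiply by $\|h_i\|$ and sum over $i$, using \eqref{eq:trunc} and $\pE\sum_iz_i\le\chi$. Optimizing over $\epsilon$ gives
\begin{align*}
\Gamma\le\max_i\|h_i\|\cdot\Big(\frac{2\Phi}{D}\Big(\frac kD+\chi\Big)\Big)^{1/2}.
\end{align*}
By \eqref{eq:Phi}, H\"older's inequality, (F2), (F3), and $r\ge\log n$,
\begin{align*}
\E\Gamma\lesssim\Big(r\Big(\frac{Dn}{r}+r\log n\Big)\Big(\frac kD+\frac nr\Big)\Big)^{1/2}
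=n\Big(\beta+\frac Dr+\frac{\beta r^2\log n}{nD}+\frac{r\log n}{n}\Big)^{1/2}.
\end{align*}
The lemma now follows from \eqref{eq:decouple}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}
Let $\delta\le1/4$ be a constant to be chosen in terms of $\eta$, and set $c:=\delta^2$ and $C:=\delta^{-3}$. We show that $\E s_D(G)\lesssim\delta^{1/4}\sqrt n$. By Lemma~\ref{lem:basic}(i), it suffices to prove this at some level $D'\le D$.

\emph{Case 1: $\beta\log n\le\delta$.} Take $D':=\lceil\beta^2r^2\log n/(\delta^2n)\rceil$. Then $D'\le D$, even if $\log^3n$ is replaced by $\log n$ in \eqref{eq:level}. Also $D'\le\lceil\beta r^2/(\delta n)\rceil\le\lceil\delta^3k\rceil\le k/2$. Lemma~\ref{lem:small} applies, and each of its three terms is at most $\delta$.

\emph{Case 2: $\beta\log n>\delta$ and $r\log n\le\delta n$.} Suppose first that $r\ge\log n$. Take $D':=\lceil\beta r^2\log n/(\delta n)\rceil$. Then $D'\le\lceil\beta^2r^2\log^2n/(\delta^2n)\rceil\le D$, and $D'/r\le1/r+\beta\le\delta$ for large $n$. Lemma~\ref{lem:large} applies, and each of its four terms is at most $\delta$. If $r<\log n$, replace $r$ by $\lceil\log n\rceil$. By Jensen's inequality, adding Gaussian columns cannot decrease $\E s_D(G)$. The preceding argument then applies with $D'=1$ for large $n$.

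\emph{Case 3: $\beta\log n>\delta$ and $r\log n>\delta n$.} Here \eqref{eq:level} gives $D\ge k$. By Lemma~\ref{lem:basic}(iii) and (F2), $\E s_D(G)\lesssim\sqrt r+\sqrt{k\log(e/\beta)}\lesssim\sqrt{\delta n}$.

Now choose $\delta$ so that $\E s_D(G)\le\eta\sqrt n/4$. By Lemma~\ref{lem:basic}(i), $s_D$ is $1$-Lipschitz in the Frobenius norm. We apply (F2) with $t=\eta\sqrt n/4$ to $s_D(G)$ and to the $r$-th singular value of $G$. With probability at least $1-2\exp(-\eta^2n/32)$, we get $s_D(G)\le\eta\sqrt n/2$ and $\|G^+\|\le2/\sqrt n$. The matrix $P=GG^+$ is the projector onto a random $r$-dimensional subspace, and Lemma~\ref{lem:basic}(ii) gives $s_D(P)\le\eta$.\hfill$\blacksquare$

\subsection{Proofs of Corollaries~\ref{cor:dist} and~\ref{cor:cov}}\label{app:cor}
For Corollary~\ref{cor:dist}, take $c$ and $C$ from Theorem~\ref{thm:cert} with $\eta=1/4$. Let $k$ be the largest integer with $k\le cn$ for which \eqref{eq:level} holds; then $k\ge2$ for large $n$. The algorithm estimates $s_D(P)$ to within $1/10$. It outputs $\sqrt{n/k}$ if the estimate is at most $2/5$, and $\sqrt n$ otherwise. By Theorem~\ref{thm:cert}, the first case occurs with high probability, and $\sqrt{n/k}$ has the stated order.

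To see that the output is always valid, note that $s(P)\le1/2$ in the first case. Let $x$ be a unit vector of the subspace. The entries of $x$ outside the $k$ largest in magnitude have total squared mass at least $3/4$, and each has magnitude at most $1/(2\sqrt k)$. Hence $\|x\|_1\ge\sqrt k$.

For Corollary~\ref{cor:cov}, let $b:=\varepsilon n$ and $k:=3b$, and let $\eta$ be small in terms of $\delta$. Let $X_*\in\R^{n\times d}$ be the clean data matrix. Its column space is a random subspace, with projector $P$. By Theorem~\ref{thm:cert} and (F2), with probability at least $0.99$ we have $s_D(P)\le\eta$ and $(1-\delta/2)\Sigma\preceq X_*^\top X_*/n\preceq(1+\delta/2)\Sigma$. We condition on this event and use the filtering method of~\cite{DKKLMS}.

Start with the observed data matrix $X$. In each round, put $P':=XX^+$ and compute a pseudo-expectation that attains $s_D(P')^2$ to within $\eta^2$. Give row $i$ the score $\pE w_i(P'v)_i^2\ge0$. If the total score is at most $100\eta^2$, output $X^\top X/n$. Otherwise, choose a row with probability proportional to its score and set it to zero. Zero rows have score zero, so no row is chosen twice. Abort after $2b$ deletions.

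Let $U$ be the set of rows that are neither corrupted nor deleted. Its complement has size at most $k$, and $X$ agrees with $X_*$ on $U$. Since $s(P)\le\eta$,
\begin{align}\label{eq:cov}
X^\top X\succeq X_U^\top X_U\succeq(1-\eta^2)X_*^\top X_* .
\end{align}
Thus $R:=X_*X^+$ satisfies $\|R\|^2\le1/(1-\eta^2)\le2$. The matrix $P'$ agrees with $R=PR$ on the rows in $U$, so by Lemma~\ref{lem:basic}(ii) these rows have total score at most $2\eta^2$. Each deletion therefore hits $U$ with probability at most $1/50$. An abort requires at least $b$ such hits in $2b$ rounds, and so has probability at most $1/25$ by Markov's inequality.

When the algorithm produces an output, we have $s(P')^2\le101\eta^2$. Hence $(1-101\eta^2)X^\top X\preceq X_U^\top X_U\preceq X_*^\top X_*$. Together with \eqref{eq:cov}, this proves the claim.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
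For a matrix $B$, let $|B|_k$ be the largest Frobenius norm of a restriction of $B$ to a $k$-sparse set of positions. Summing over columns or over rows shows that
\begin{align}\label{eq:flat}
|\Pi B|_k\le\tfrac1{12}\|B\|_F\ \text{ for }\Pi\in\cC_D,\qquad|BQ|_k\le\tfrac1{12}\|B\|_F .
\end{align}
Put $E_t:=L-L_t$ and $e_t:=\|Y_t-L\|_F$.

We first analyze the screening step. Since $S$ is a candidate for $S_t$, we have $\|E_t+Z+(S-S_t)\|_F\le\|E_t+Z\|_F$. The matrix $S-S_t$ is $k$-sparse, so expanding the square gives
\begin{align*}
\|S-S_t\|_F^2\le-2\ip{S-S_t}{E_t+Z}\le2\|S-S_t\|_F\big(|E_t|_k+\|Z\|_F\big).
\end{align*}
Because $Y_t-L=S-S_t+Z$, it follows that
\begin{align}\label{eq:screen}
e_t\le2|E_t|_k+3\|Z\|_F .
\end{align}

We next analyze the update. We have $(I-\Pi_t)^2\preceq I-\Pi_t$, $P\in\cC_D$, and $(I-P)L=0$. Therefore
\begin{align*}
\|(I-\Pi_t)Y_t\|_F^2\le\tr\big(Y_t^\top(I-\Pi_t)Y_t\big)\le\|(I-P)Y_t\|_F^2+\tau^2\le e_t^2+\tau^2 .
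\end{align*}
By the triangle inequality, both $\|(I-\Pi_t)L\|_F$ and $\|E_{t+1}\|_F$ are at most $2e_t+\tau$. Since $L=LQ$, \eqref{eq:split} and \eqref{eq:flat} give $|E_{t+1}|_k\le(3e_t+\tau)/12$. Substituting into \eqref{eq:screen},
\begin{align*}
e_{t+1}\le\tfrac12e_t+\tfrac16\tau+3\|Z\|_F .
\end{align*}
Since $E_0=LQ$, we also have $e_0\le\frac16\|L\|_F+3\|Z\|_F$. By induction, $e_t\le\frac162^{-t}\|L\|_F+6\|Z\|_F+\frac13\tau$. The bound \eqref{eq:conv} follows from $\|E_{t+1}\|_F\le2e_t+\tau$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:ld}}\label{app:ld}
Let $\phi_j$ be the orthonormal Hermite polynomials, and let $c_j$ be the expectation of $\phi_j$ at an entry of $x$. Given $u$, the degree-$j$ Hermite component of the law of one row of $Y$ is $c_j\phi_j(\ip u\cdot)$. For unit vectors $u,u'$ and a standard Gaussian $g$, we have $\E\phi_j(\ip ug)\phi_j(\ip{u'}g)=\ip u{u'}^j$. This gives the formula of~\cite[Lemma 6.4]{MW}: with $u'$ an independent copy of $u$,
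\begin{align}\label{eq:adv}
\sup_{\deg f\le\ell}\frac{(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}=\sum_{j=1}^\ell\E\ip u{u'}^j\sum_{a_1+\dots+a_N=j}\ \prod_{i=1}^Nc_{a_i}^2 .
\end{align}
Here $c_0=1$, and the odd coefficients vanish. The identity $\E\phi_{2m}(\mathcal N(0,\kappa))=(\kappa-1)^m(2m-1)!!/\sqrt{(2m)!}$ gives
\begin{align*}
|c_{2m}|\le(1-\sigma^2)^m\,\big|\rho(1/\rho-1)^m+(1-\rho)(-1)^m\big| .
\end{align*}
Thus $c_2=0$. For $m\ge2$ we get $|c_{2m}|\le\rho^{1-m}(1-\rho)+1\le\rho^{1-m}$. In addition, $\E\ip u{u'}^{2m}\le(2m-1)!!/d^m\le(m/d)^m$.

Consider the term $j=2m$ in \eqref{eq:adv}; it vanishes unless $m\ge2$. A nonzero product has $l\le m/2$ nonzero indices $a_i$, and it is at most $\rho^{2l-2m}$. The positions of these indices can be chosen in at most $(eN/l)^l$ ways. Their halves form a composition of $m$, and there are at most $2^m$ compositions in total. The function $l\mapsto(eN\rho^2/l)^l$ is increasing for $l\le N\rho^2$, and $m/2\le\ell\le\rho^2d^2/N\le N\rho^2$. The term is therefore at most
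\begin{align*}
\Big(\frac{2m}{\rho^2d}\Big)^m\Big(\frac{2eN\rho^2}{m}\Big)^{m/2}=\Big(\frac{8emN}{\rho^2d^2}\Big)^{m/2}\le(4e\gamma)^{m/2}.
\end{align*}
Since $4e\gamma\le1/4$, the sum over $m\ge2$ is at most $8e\gamma\le22\gamma$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:red}}\label{app:red}
Split $Y$ into its top and bottom halves $Y_1,Y_2\in\R^{n\times(r+1)}$, and run the algorithm for $T$ steps on $M:=Y_1Y_2^\top$. Let $\widehat x$ be a leading left singular vector of $M-\widehat L$, of unit norm. Declare ``planted'' if $\widehat x$ is within distance $1/5$ of the column space of $Y_1$ and also within distance $1/5$ of a vector with at most $b$ nonzero entries. Declare ``null'' otherwise, including when there is no output.

Under $\mathbb Q$, the column space of $Y_1$ is a random subspace. By Theorem~\ref{thm:cert} with $k=b$, its projector satisfies $s(P)\le1/2$ with high probability. A unit vector within distance $1/5$ of this subspace has norm at most $7/10$ on any $b$ coordinates. The second condition requires norm at least $4/5$ on some $b$ coordinates, so the test declares ``null.''

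Under $\mathbb P$, split $x$ and $x^0$ into halves in the same way. Then
\begin{align*}
M=W_1(I-uu^\top)W_2^\top+x_1x_2^\top .
\end{align*}
The first term, which we call $L$, has the law of $G_1G_2^\top$. Put $S:=(1-\sigma^2)x_1^0(x_2^0)^\top$ and $Z:=x_1x_2^\top-S$. Since $\rho n=b/2\to\infty$, with high probability each half of $x^0$ has at most $b$ nonzero entries, and each half of $x$, $x^0$, and $x^1$ has squared norm $(1+o(1))n$. In that case $S$ is $b$-sparse and $\|Z\|_F\le3\sigma n$.

With high probability, $M-\widehat L$ thus differs from $x_1x_2^\top$ by at most $n/10$ in operator norm. Its top singular value is at least $(0.9-o(1))n$, so the component of $\widehat x$ orthogonal to $x_1$ has norm at most $1/8$. The vector $x_1=Y_1u$ lies in the column space of $Y_1$, and $x_1/\|x_1\|$ is within distance $2\sigma$ of a multiple of $x_1^0$. Both conditions hold, and the test declares ``planted.''\hfill$\blacksquare$

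\end{document}
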